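\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
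\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\hD}{\widehat{\bD}}
\newcommand{\hL}{\widehat{\bL}}
\newcommand{\hS}{\widehat{\bS}}
\newcommand{\hW}{\widehat{\bW}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PA}{P_{\bA}}
\newcommand{\hP}{P_{\widehat{\bA}}}
\newcommand{\PU}{P_{\mathbf{U}}}
\newcommand{\PI}{P_{\cI}}
\newcommand{\PIC}{P_{\cI^c}}

\title{Shared Subspace Recovery in Federated LoRA via\\ a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CLAIR procedure of He, Chen and Feng estimates the row space shared by the low-rank adapters of federated clients, some of which are contaminated, through a low-rank plus block-sparse decomposition. Its main guarantee is that this space is recovered exactly without noise, and at rate $K^{-1/2}$ from $K$ noisy clients. The known proof constructs a dual certificate at the solution of an oracle problem. This paper derives both statements from one elementary inequality, which follows from the optimality conditions at the computed solution and a dimension count. No oracle problem, certificate construction or concentration inequality is needed. The proof also gives more. The admissible value of $\mu rs/G$, the product of incoherence, rank and contaminated fraction, rises from below $1/16$ to below $1$, which is sharp for general block matrices. The noisy bound is deterministic and does not depend on what the contaminated clients report.
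\end{abstract}

\section{Introduction}\label{sec:introduction}

Low-rank adaptation \citep[LoRA;][]{hu2022lora} fine-tunes a large model by adding a low-rank product $\bB\bA$ to a frozen weight matrix. In federated learning \citep{mcmahan2017}, many clients do this on private data, and they can help one another when their factors $\bA$ span nearly the same row space. The server must then find that space without knowing which clients share it.

He, Chen and Feng \citep{he2026} proposed Collaborative Low-rank Alignment and Identifiable Recovery (CLAIR) for this task. The server stacks the pairwise differences of the local estimators and splits the result, by convex optimization, into a low-rank part and a block-sparse part. The main result of \citep{he2026} is that the low-rank part recovers the shared row space, exactly in the noiseless case (their Theorem~1) and stably in the noisy case (their Theorem~2). Their results on contamination detection and collaborative refinement are built on it.

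When each block is a single row, the noiseless program is the Outlier Pursuit of Xu, Caramanis and Sanghavi \citep{xu2012}, proposed independently by McCoy and Tropp \citep{mccoy2011}. The difficulty in analyzing it is that the true pair of components is usually not a minimizer, so there is no explicit candidate whose optimality could be certified. Xu et al.\ obtain a candidate from an oracle problem, in which the correct subspace and support are imposed as constraints, and then construct a dual certificate for it. Other guarantees for arbitrary outliers are compared in \citep{maunu2019}; with additional conditions on the outliers, more of them can be tolerated \citep{zhang2015}. The proof in \citep{he2026} follows the oracle route. For exact recovery it transfers incoherence to the oracle solution and builds the certificate with a Neumann series. For stable recovery it adds a perturbation analysis around that solution, several concentration bounds and the Davis--Kahan theorem. Altogether it takes nineteen supporting lemmas and two propositions.

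We give a proof that needs no candidate. Every minimizer $(\hL,\hS)$ already comes with a subgradient common to the two penalties. We pair this subgradient with the part of $\hL+\hS$ that lies on the benign blocks and is orthogonal to the columns of the signal. Without noise, that part is zero. On the other hand, the pairing is a sum of two nonnegative terms. One dominates the mass of $\hS$ on the benign blocks, by incoherence. The other dominates the $(r+1)$st singular value of $\hL$, because $r+1$ orthonormal vectors place total squared length at most $r$ in the column space of a rank-$r$ signal, and the left singular vectors of $\hL$ place less than $1$ on the contaminated blocks. Hence $\hL$ agrees with the signal on the benign blocks and has rank at most $r$, which is exact recovery. With noise, the same inequality (Lemma~\ref{lem:key}) gives stable recovery.

Several ingredients come from earlier work. McCoy and Tropp \citep[Section~3.1]{mccoy2011} used the optimality conditions at an arbitrary minimizer to bound the leverage scores of $\hL$, and our bound on the contaminated blocks is a block version of their observation. The identity for pairwise differences and the bound on the residual in Section~\ref{sec:proof-stable} are also used in \citep{he2026}. The passage to subspace angles is the usual first step of a $\sin\Theta$ argument \citep{wedin1972}. All of these are rederived below. To our knowledge, Lemma~\ref{lem:key} and the recovery threshold that follows from it are new.

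\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|_{\F}$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $i$th largest singular value of $\bX$ is $\sigma_i(\bX)$, which is zero for $i>\rank(\bX)$. If $\bX$ is divided into row blocks $\bX^{(g)}$, then $P_g$ is the coordinate projector onto the rows of block $g$, and $\|\bX\|_{\blk,1}:=\sum_g\|P_g\bX\|_{\F}$.

We use the standard inequalities $\langle\bX,\bY\rangle\le\|\bX\|_{\op}\|\bY\|_*$ and $\|\bX\bY\|_*\le\|\bX\|_{\F}\|\bY\|_{\F}$. We also use the fact that orthogonal projectors $P_1,P_2$ of the same rank $r$ satisfy
\begin{equation}\label{eq:projectors}
\|P_1-P_2\|_{\op}=\|P_1(\bI-P_2)\|_{\op}.
\end{equation}
Indeed, the two terms of $P_1-P_2=P_1(\bI-P_2)-(\bI-P_1)P_2$ have orthogonal column spaces and orthogonal row spaces, and each has squared norm $1-\sigma_r(\bV_1^\T\bV_2)^2$, where $\bV_i$ is an orthonormal basis for the range of $P_i$.

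\section{Problem setup}\label{sec:setup}

We adopt the model of \citep{he2026}. Client $k\in\{1,\dots,K\}$ has a target $\bW^{(k)}\in\mathbb{R}^{q\times p}$ and reports an estimator $\hW^{(k)}$, where
\[
\bW^{(k)}=\bW_0+\bB^{(k)}\bA^{(k)},\qquad \hW^{(k)}=\bW^{(k)}+\bXi_k .
\]
The backbone $\bW_0$ is unknown, $\bB^{(k)}\in\mathbb{R}^{q\times r}$, $\bA^{(k)}\in\mathbb{R}^{r\times p}$ and $1\le r<\min(p,q)$. The clients in an unknown set $\cC$ are benign: for some $\bA\in\mathbb{R}^{r\times p}$ with orthonormal rows,
\begin{equation}\label{eq:benign}
\|\bA^{(k)}-\bA\|_{\F}\le\delta,\qquad k\in\cC .
\end{equation}
The other clients are contaminated. The object to be recovered is the projector $\PA:=\bA^\T\bA$.

Let $\cG$ be the set of the $G=\binom K2$ pairs $(j,k)$ with $j<k$. Let $\cI\subseteq\cG$ consist of the pairs that contain a contaminated client, and put $s:=|\cI|$, $\PI:=\sum_{g\in\cI}P_g$ and $\PIC:=\bI-\PI$. The server forms the matrix $\hD\in\mathbb{R}^{Gq\times p}$ with row blocks $\hD^{(j,k)}=\hW^{(j)}-\hW^{(k)}$. It decomposes as
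\[
\hD=\bD_0+\bE,\qquad \bD_0=\bL_0+\bS_0 .
\]
The signal $\bL_0$ has blocks $(\bB^{(j)}-\bB^{(k)})\bA$ on $\cI^c$ and vanishes on $\cI$. The contamination $\bS_0$ has blocks $\bW^{(j)}-\bW^{(k)}$ on $\cI$ and vanishes on $\cI^c$. Of the remainder $\bE$ we need only the benign blocks,
\begin{equation}\label{eq:Z}
\bE^{(j,k)}=\bZ_j-\bZ_k\quad(j,k\in\cC),\qquad \bZ_k:=\bB^{(k)}(\bA^{(k)}-\bA)+\bXi_k .
\end{equation}

\section{Methodology}\label{sec:method}

\subsection{The CLAIR programs}

Fix penalties $\lambda_L,\lambda_S>0$ and weights $\omega_g>0$, and write $\lambda:=\lambda_S/\lambda_L$ and $\omega_{\min}:=\min_g\omega_g$. The noiseless and penalized programs of \citep{he2026} are
\begin{gather}
\min_{\bL,\bS}\ \lambda_L\|\bL\|_*+\lambda_S\|\bS\|_{\blk,1}\quad\text{s.t.}\quad\bL+\bS=\bD_0,\label{eq:exact}\\
\min_{\bL,\bS}\ \frac12\sum_{g\in\cG}\omega_g\|P_g(\hD-\bL-\bS)\|_{\F}^2+\lambda_L\|\bL\|_*+\lambda_S\|\bS\|_{\blk,1}.\label{eq:penalized}
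\end{gather}
Given a minimizer $(\hL,\hS)$, the estimator $\hP$ is the orthogonal projector onto the span of $r$ leading right singular vectors of $\hL$. Ties, including ties at zero, may be broken arbitrarily.

\subsection{Optimality conditions}\label{sec:kkt}

At any minimizer $(\hL,\hS)$ of either program there is a matrix
\[
\bQ\in\partial\|\hL\|_*\cap\lambda\,\partial\|\hS\|_{\blk,1}.
\]
This follows from the rule that the subdifferential of a sum of finite convex functions is the sum of their subdifferentials \citep[Theorem~23.8]{rockafellar1970}. For \eqref{eq:exact}, apply it to $\bL\mapsto\|\bL\|_*+\lambda\|\bD_0-\bL\|_{\blk,1}$. For \eqref{eq:penalized}, apply it in $\bL$ and in $\bS$ separately, which gives
\begin{equation}\label{eq:residual}
\bQ=\lambda_L^{-1}\Bigl(\sum_{g\in\cG}\omega_gP_g\Bigr)\bR,\qquad \bR:=\hD-\hL-\hS .
\end{equation}
The subgradients of a norm at $x$ are the vectors of dual norm at most one whose inner product with $x$ is $\|x\|$. Since the block norm separates over blocks, the condition on $\bQ$ reads
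\begin{equation}\label{eq:kkt}
\begin{aligned}
\|\bQ\|_{\op}&\le1, &\qquad \langle\bQ,\hL\rangle&=\|\hL\|_*,\\
\|P_g\bQ\|_{\F}&\le\lambda, &\qquad \langle\bQ,P_g\hS\rangle&=\lambda\|P_g\hS\|_{\F}\qquad(g\in\cG).
\end{aligned}
\end{equation}

\section{Recovery analysis}\label{sec:recovery}

This section states the two recovery theorems and checks that they contain those of \citep{he2026}. Each assumption below is implied by the assumption with the same number there. Complete proofs are in the Supplementary Material.

\subsection{Exact recovery}\label{sec:exact}

Let $\PU$ be the orthogonal projector onto the column space of $\bL_0$.

\begin{assumption}[Common row space]\label{ass:rank}
Condition \eqref{eq:benign} holds and $\rank(\bL_0)=r$.
\end{assumption}

\begin{assumption}[Block incoherence]\label{ass:incoherence}
For some $\mu\ge1$ and all $g\in\cG$, $\|P_g\PU\|_{\F}\le\gamma:=\sqrt{\mu r/G}$.
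\end{assumption}

Our only requirement on the ratio of the penalties is $\gamma<\lambda<1/\sqrt s$, with $1/0=\infty$. Equivalently, the following margin is positive:
\begin{equation}\label{eq:margin}
\epsilon:=\min\{1-\gamma/\lambda,\ 1-s\lambda^2\}>0 .
\end{equation}

\begin{theorem}[Exact recovery]\label{th:exact}
Under Assumptions~\ref{ass:rank}--\ref{ass:incoherence} and \eqref{eq:margin}, every minimizer $(\hL,\hS)$ of \eqref{eq:exact} satisfies $\row(\hL)=\row(\bA)$ and $\PIC\hS=\bzero$. In particular, $\hP=\PA$.
\end{theorem}

Theorems~1 and~2 of \citep{he2026} assume instead that, for constants $a,b\in(0,1)$,
\begin{equation}\label{eq:old}
\gamma\sqrt s<\frac{ab}{(1+a)^2},\qquad
\frac{\gamma}{b-(1+a)\gamma\sqrt s}<\lambda<\frac{a}{(1+a)\sqrt s}.
\end{equation}
The first condition places $b-(1+a)\gamma\sqrt s$ in $(0,b]$, so the second gives $\gamma/\lambda<b$ and $s\lambda^2<1/4$. Thus
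\begin{equation}\label{eq:old-margin}
\text{\eqref{eq:old} implies}\quad\epsilon\ge\min\{1-b,\ 3/4\},
\end{equation}
and Theorem~\ref{th:exact} contains Theorem~1 of \citep{he2026}. A ratio satisfying \eqref{eq:margin} exists whenever $s\gamma^2=\mu rs/G<1$. By comparison, \eqref{eq:old} forces $s\gamma^2<1/16$, and the condition of \citep[Theorem~1]{xu2012} is $s\gamma^2\le9/121$ in our notation.

\begin{remark}[Sharpness]\label{rem:sharp}
The proof of Theorem~\ref{th:exact} does not use the pairwise structure. It applies to any block matrix $\bD_0=\bL_0+\bS_0$ with $\PI\bL_0=\PIC\bS_0=\bzero$, and in that class the range of $\lambda$ cannot be enlarged. Take blocks of one row in $\mathbb{R}^2$, with $n$ benign rows $\be_1^\T$ and $s$ contaminated rows $\be_2^\T$, where $1\le s\le n$. Then $r=1$ and $\gamma=n^{-1/2}$. If $\lambda\le\gamma$, the pair $(\bzero,\bD_0)$ satisfies \eqref{eq:kkt} with $\bQ=\lambda\bD_0$. If $\lambda\ge1/\sqrt s$, the pair $(\bD_0,\bzero)$ satisfies \eqref{eq:kkt} with $\bQ=\bD_0\operatorname{diag}(n^{-1/2},s^{-1/2})$. By convexity these pairs are minimizers, and both have the wrong row space. When $s=n$, that is, $s\gamma^2=1$, the two cases cover every $\lambda$. We do not claim sharpness among matrices of pairwise differences.
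\end{remark}

\subsection{Stable recovery}\label{sec:stable}

The noisy case calls for three more conditions, all of them on the benign clients.

\begin{assumption}\label{ass:bounded}
$\|\bB^{(k)}\|_{\F}\le B$ for all $k\in\cC$.
\end{assumption}

\begin{assumption}\label{ass:diverse}
With $\bar{\bB}$ the average of $\bB^{(k)}$ over $\cC$, there is $\kappa_0>0$ such that
\[
\bSigma_B:=\frac1{|\cC|}\sum_{k\in\cC}(\bB^{(k)}-\bar{\bB})^\T(\bB^{(k)}-\bar{\bB})\succeq\kappa_0\bI_r .
\]
\end{assumption}

\begin{assumption}\label{ass:noise}
For $k\in\cC$, every entry $\xi$ of $\bXi_k$ satisfies $(\E\,\xi^4)^{1/4}\le2\tau$.
\end{assumption}

In \citep{he2026} the errors are independent, centered and sub-Gaussian, in the sense that $(\E|\langle\bX,\bXi_k\rangle|^\ell)^{1/\ell}\le\tau\sqrt\ell$ for all $\ell\ge1$ and $\|\bX\|_{\F}=1$. Assumption~\ref{ass:noise} keeps only the case in which $\ell=4$ and $\bX$ has one nonzero entry.

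\begin{theorem}[Stable recovery]\label{th:stable}
Suppose that Assumptions~\ref{ass:rank}, \ref{ass:incoherence} and \ref{ass:diverse} and condition \eqref{eq:margin} hold.

(i) Put $\nu^2:=|\cC|^{-1}\sum_{k\in\cC}\|\bZ_k\|_{\F}^2$. Every minimizer of \eqref{eq:penalized} satisfies
\begin{equation}\label{eq:stable}
\|\hP-\PA\|_{\op}\le\frac{2}{\epsilon\sqrt{\kappa_0}}\Bigl(\sqrt p\,\nu+\frac{2p\lambda_L}{K\omega_{\min}}\Bigr).
\end{equation}

(ii) Add Assumptions~\ref{ass:bounded} and \ref{ass:noise}, and let $K\to\infty$ with $p,q,r,B,\kappa_0$ fixed and $\epsilon$ bounded away from zero. If $\lambda_L$, $\delta$ and $\tau$ are $O(K^{-1/2})$ and $\omega_{\min}^{-1}=O(K)$, then
\[
\bigl(\E\|\hP-\PA\|_{\op}^4\bigr)^{1/4}=O(K^{-1/2}),\qquad\text{and hence}\qquad\|\hP-\PA\|_{\op}=O_{\mathbb{P}}(K^{-1/2}).
\]
\end{theorem}

Theorem~2 of \citep{he2026} is the last conclusion under \eqref{eq:old}, with $\lambda_L\asymp K^{-1/2}$, $\delta=O(K^{-1/2})$, $\omega_g\asymp K^{-1}$ and $K\tau^2=O(1)$. The dimensions and the constants $a,b$ are fixed there as well, so by \eqref{eq:old-margin} it is a special case of part~(ii). The fourth-moment bound is their Corollary~S1, which feeds into their analysis of the refined estimator.

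\section{Summary}\label{sec:summary}

Exact and stable recovery of the shared LoRA row space both follow from one inequality at the computed solution. The inequality holds on the whole range $\sqrt{\mu r/G}<\lambda_S/\lambda_L<1/\sqrt s$ and places no condition on the contents of the contaminated blocks. The results of \citep{he2026} on detection and refinement use the convex program only through the conclusions reproved here, and we have not revisited them. We have also not tried to optimize the dependence of \eqref{eq:stable} on $p$, which matters when the dimension grows with the number of clients.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}

\section{Proofs for exact recovery (Section~\ref{sec:exact})}

\subsection{The key inequality}

\begin{lemma}\label{lem:key}
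Suppose that Assumptions~\ref{ass:rank}--\ref{ass:incoherence} hold. Let $(\hL,\hS)$ minimize \eqref{eq:exact} or \eqref{eq:penalized}, and put $\bN:=\PIC(\hL+\hS)-\bL_0$. Then
\begin{equation}\label{eq:key}
(1-s\lambda^2)\,\sigma_{r+1}(\hL)+(\lambda-\gamma)\,\|\PIC\hS\|_{\blk,1}\le\|\bN\|_* .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $\bQ$ as in \eqref{eq:kkt}. Since $\bL_0$ vanishes on $\cI$, the ranges of $\PU$ and $\PI$ are orthogonal, so
\[
\Pi:=\bI-\PI-\PU=\PIC-\PU
\]
is an orthogonal projector. It satisfies $\Pi\PIC=\Pi$ and $\Pi\bL_0=\bzero$, whence
\begin{equation}\label{eq:pairing}
\langle\bQ,\Pi\hL\rangle+\langle\bQ,\Pi\hS\rangle=\langle\bQ,\Pi\bN\rangle\le\|\bN\|_* .
\end{equation}
We show that the two terms on the left dominate the two terms on the left of \eqref{eq:key}.

For the sparse term, incoherence gives
\begin{equation}\label{eq:PUS}
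\|\PU\hS\|_*\le\sum_{g\in\cI^c}\|\PU P_g\|_{\F}\|P_g\hS\|_{\F}\le\gamma\|\PIC\hS\|_{\blk,1}.
\end{equation}
Therefore, by \eqref{eq:kkt},
\[
\langle\bQ,\Pi\hS\rangle=\lambda\|\PIC\hS\|_{\blk,1}-\langle\bQ,\PU\hS\rangle\ge(\lambda-\gamma)\|\PIC\hS\|_{\blk,1}.
\]

For the low-rank term, let $\hL=\sum_i\sigma_i\bu_i\bv_i^\T$ be a compact singular value decomposition, with the $\sigma_i$ nonincreasing. By \eqref{eq:kkt}, $\sum_i\sigma_i\bu_i^\T\bQ\bv_i=\sum_i\sigma_i$ and $\|\bQ\bv_i\|_2\le1$. This forces $\bQ\bv_i=\bu_i$ for every $i$, so
\[
\langle\bQ,\Pi\hL\rangle=\sum_i\sigma_i\|\Pi\bu_i\|_2^2\ge0 .
\]
If $\rank(\hL)\le r$, then $\sigma_{r+1}(\hL)=0$ and we are done. Otherwise, since the $\bu_i$ and the $\bv_i$ are orthonormal,
\[
\begin{aligned}
\sum_{i=1}^{r+1}\|\Pi\bu_i\|_2^2
&=r+1-\sum_{i=1}^{r+1}\|\PU\bu_i\|_2^2-\sum_{i=1}^{r+1}\|\PI\bQ\bv_i\|_2^2\\
&\ge r+1-\|\PU\|_{\F}^2-\|\PI\bQ\|_{\F}^2\ \ge\ 1-s\lambda^2 .
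\end{aligned}
\]
Hence $\langle\bQ,\Pi\hL\rangle\ge(1-s\lambda^2)\,\sigma_{r+1}(\hL)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}

\begin{proof}
Feasibility in \eqref{eq:exact} gives $\bN=\bzero$. Both coefficients in \eqref{eq:key} are positive, so $\rank(\hL)\le r$ and $\PIC\hS=\bzero$. The latter gives $\PIC\hL=\bL_0$. Thus $\row(\hL)$ has dimension at most $r$ and contains the $r$-dimensional space $\row(\bL_0)=\row(\bA)$, so the two are equal.
\end{proof}

\section{Proof for stable recovery (Section~\ref{sec:stable})}\label{sec:proof-stable}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
(i) By the definition of $\bN$, we have $\bL_0=\PU(\hL+\hS-\bN)$. Multiply on the right by $\bI-\hP$, and note that $\|\hL(\bI-\hP)\|_{\op}=\sigma_{r+1}(\hL)$. With \eqref{eq:PUS} and $\gamma<\lambda$, this gives
\begin{equation}\label{eq:angle}
\|\bL_0(\bI-\hP)\|_{\op}\le\sigma_{r+1}(\hL)+\lambda\|\PIC\hS\|_{\blk,1}+\|\bN\|_*\le\frac2\epsilon\,\|\bN\|_*,
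\end{equation}
where the last step uses Lemma~\ref{lem:key} and $\epsilon\le1$.

It remains to compute the sizes of the signal and the noise. Put $m:=|\cC|$. For matrices $(\bX_k)_{k\in\cC}$ with average $\bar{\bX}$, expanding the products gives
\begin{equation}\label{eq:variance}
\sum_{(j,k)\in\cI^c}(\bX_j-\bX_k)^\T(\bX_j-\bX_k)=m\sum_{k\in\cC}(\bX_k-\bar{\bX})^\T(\bX_k-\bar{\bX})\preceq m\sum_{k\in\cC}\bX_k^\T\bX_k .
\end{equation}
Taking $\bX_k=\bB^{(k)}\bA$ yields $\bL_0^\T\bL_0=m^2\bA^\T\bSigma_B\bA\succeq m^2\kappa_0\PA$. Together with \eqref{eq:projectors}, this shows that
\begin{equation}\label{eq:signal}
\|\bL_0(\bI-\hP)\|_{\op}\ge m\sqrt{\kappa_0}\,\|\hP-\PA\|_{\op}.
\end{equation}
Taking $\bX_k=\bZ_k$ and then traces yields $\|\PIC\bE\|_{\F}\le m\nu$, by \eqref{eq:Z}. Also, \eqref{eq:residual} and $\|\bQ\|_{\op}\le1$ give $\|\bR\|_{\op}\le\lambda_L/\omega_{\min}$. Since $\bN=\PIC(\bE-\bR)$ and these matrices have $p$ columns,
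\begin{equation}\label{eq:noise}
\|\bN\|_*\le\sqrt p\,m\nu+p\lambda_L/\omega_{\min}.
\end{equation}
Finally,
\[
s\gamma^2<1\le r=\sum_{g\in\cI^c}\|P_g\PU\|_{\F}^2\le(G-s)\gamma^2,
\]
so more than half of the pairs are benign, and therefore $m\ge K/2$. Combining \eqref{eq:angle}, \eqref{eq:signal} and \eqref{eq:noise} now gives \eqref{eq:stable}.

(ii) By Jensen's inequality over the $pq$ entries, $\E\|\bXi_k\|_{\F}^4\le(pq)^2(2\tau)^4$ for $k\in\cC$. Moreover, $\|\bZ_k\|_{\F}\le B\delta+\|\bXi_k\|_{\F}$. Jensen's inequality over the clients and Minkowski's inequality then give
\[
(\E\,\nu^4)^{1/4}\le\max_{k\in\cC}\bigl(\E\|\bZ_k\|_{\F}^4\bigr)^{1/4}\le B\delta+2\tau\sqrt{pq}=O(K^{-1/2}).
\]
Since $\lambda_L/(K\omega_{\min})=O(K^{-1/2})$ as well, the moment bound follows from \eqref{eq:stable}. Markov's inequality gives the bound in probability.
\end{proof}

\begin{thebibliography}{9}

\bibitem{he2026}
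S.~He, L.~Chen, and L.~Feng.
Federated LoRA fine-tuning for LLMs via collaborative alignment.
\emph{arXiv preprint arXiv:2605.21217}, 2026.

\bibitem{hu2022lora}
E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang, and W.~Chen.
LoRA: Low-rank adaptation of large language models.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem{maunu2019}
T.~Maunu and G.~Lerman.
Robust subspace recovery with adversarial outliers.
\emph{arXiv preprint arXiv:1904.03275}, 2019.

\bibitem{mccoy2011}
M.~McCoy and J.~A. Tropp.
Two proposals for robust PCA using semidefinite programming.
\emph{Electronic Journal of Statistics}, 5:1123--1160, 2011. Section numbers follow arXiv:1012.1086.

\bibitem{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{Artificial Intelligence and Statistics}, pages 1273--1282, 2017.

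\bibitem{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{wedin1972}
P.-\AA. Wedin.
Perturbation bounds in connection with singular value decomposition.
\emph{BIT}, 12:99--111, 1972.

\bibitem{xu2012}
H.~Xu, C.~Caramanis, and S.~Sanghavi.
Robust PCA via outlier pursuit.
\emph{IEEE Transactions on Information Theory}, 58(5):3047--3064, 2012.

\bibitem{zhang2015}
H.~Zhang, Z.~Lin, C.~Zhang, and E.~Y. Chang.
Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds.
In \emph{AAAI Conference on Artificial Intelligence}, 2015.

\end{thebibliography}

\end{document}
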